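# A Short Proof of the Heat–vMF Approximation on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical diffusion language models can corrupt a token embedding with Brownian motion or with von Mises–Fisher (vMF) noise. Miele and Bogunovic showed that, at the critical noise scale, the two moment-matched kernels differ by order $(\log d/d)^2$ in KL divergence and by order $\log d/d$ in relative score, and they identified both constants. We give a short elementary proof of their result, including its finite-dimensional correction. The vMF density solves a first-order differential equation, and one coefficient calculation shows that the heat kernel solves it up to an explicit small residual. The error bound holds on the whole sphere, so both rates follow without a separate tail analysis, stochastic calculus, or Harnack and gradient estimates.

## 1 Introduction

A diffusion model on the unit sphere needs a rule for adding noise to a clean point. Two natural rules are the vMF distribution (Mardia and Jupp, 2000) and the transition law of Brownian motion, which we call *Heat*, following Miele and Bogunovic (2026). The first has a closed form, while the second is an infinite series. To use vMF as a control for Heat in their experiments, Miele and Bogunovic proved sharp approximation rates between the two in high dimension.

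The main obstacle is that both KL and the score involve the logarithm of the heat kernel, which is hard to control where the kernel is small. Their proof, the only one we know, expands the log-likelihood ratio on a central window by way of the Poisson kernel. Outside the window it uses martingale concentration, the Li–Yau Harnack inequality, and Hamilton's gradient estimate. We work with the likelihood ratio itself, which can be expanded everywhere at once.

**Results.** We reprove both rates with their sharp constants and the $2/d$ correction (Proposition 1). The only facts we import are the positivity of the heat kernel, its spectral expansion, and three textbook identities for Gegenbauer polynomials (Section 2.2). Appendix B contains the entire proof.

**Contributions.** **(1)** We compare Heat with vMF directly, through an **approximate first-order equation** valid on the whole sphere. **(2)** We pass from this equation to KL and the score with **two elementary inequalities**, which require no quantitative lower bound on the kernel.

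## 2 Background

**Notation.** Fix $\mathbf e\in\mathbb S^{d-1}$, and let $C=\langle\mathbf Z,\mathbf e\rangle$ be the cosine of a random point $\mathbf Z$. Kernels are densities with respect to the uniform probability measure, written as functions of the cosine $c\in[-1,1]$.

### 2.1 Spherical kernels

The vMF law $V_{d,\kappa}$ has kernel proportional to $e^{\kappa c}$, so its radial score is the constant $\kappa$. The Heat law $H_{d,r}$ is the law at time $t=2r/(d-1)$ of the diffusion with generator $\frac12\Delta_{\mathbb S^{d-1}}$ started at $\mathbf e$. It has mean cosine $e^{-r}$, kernel $K^H_{d,r}$, and radial score $a^H_{d,r}=\partial_c\log K^H_{d,r}$.

### 2.2 Gegenbauer expansion

The Gegenbauer polynomials have generating function

$$
\sum_{n\ge0}C_n^{\nu}(c)\,z^n=(1-2cz+z^2)^{-\nu},\qquad |z|<1,\ |c|\le1. \tag{1}
$$

For $d\ge3$ and $\nu=d/2-1$, the heat kernel is strictly positive and has the classical expansion (see, e.g., Zhao and Song, 2017)

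$$
K^H_{d,r}(c)=\sum_{n\ge0}e^{-n(n+d-2)t/2}\,Y_n(c),\qquad Y_n=\frac{n+\nu}{\nu}\,C_n^{\nu}. \tag{2}
$$

The standard contiguous relation and derivative formula (DLMF, §18.9) read

$$
Y_n=C_n^{d/2}-C_{n-2}^{d/2},\qquad Y_{n+1}'=(d+2n)\,C_n^{d/2}, \tag{3}
$$

where polynomials of negative degree are zero.

## 3 Heat–vMF comparison through a first-order equation

Fix $\xi\in\mathbb R$ and put

$$
r_d=\frac{\log d+\xi}{2},\qquad t_d=\frac{\log d+\xi}{d-1},\qquad \bar t_d=t_d-\frac2d,\qquad m=e^{-\xi/2}.
$$

Then $H=H_{d,r_d}$ has mean cosine $m/\sqrt d$. Let $V=V_{d,\kappa_d^\star}$ be the vMF law with the same mean cosine.

**Proposition 1 (Critical-scale approximation; Miele and Bogunovic, 2026).** *As $d\to\infty$ with $\xi$ fixed,*

$$
D_{\mathrm{KL}}(H\Vert V)=\frac{m^4}{4}\,\bar t_d^{\,2}+O(t_d^3),
\qquad
\mathbb E_H\Big[\big(a^H_{d,r_d}(C)/\kappa_d^\star-1\big)^2\Big]^{1/2}=m\,\bar t_d+O(t_d^2).
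$$

*Since $\bar t_d/t_d\to1$, these quantities equal $\frac{m^4}{4}t_d^2(1+o(1))$ and $m\,t_d(1+o(1))$.*

The last sentence is their Proposition 1. The displayed form is the refinement obtained in their appendix.

To see the idea, use the coordinate $u=\sqrt d\,c$ and let $\lambda=\kappa_d^\star/\sqrt d$. The vMF kernel $v$ solves $v'-\lambda v=0$. Equation 3 expands the heat kernel $k$ and its derivative in the same polynomials, so $k'-\lambda k$ can be computed coefficient by coefficient. Its leading term is $-m^2\bar t_d(u-m)k$. Dividing by $k$ gives the score discrepancy, while dividing by $v$ and integrating gives the likelihood ratio. Table 1 lists what this replaces.

*Table 1: Ingredients of the two proofs.*

| Step | Miele and Bogunovic | This paper |
|---|---|---|
| Expansion | Heat to Poisson by a complex-Gaussian representation and a fourth-order remainder, then Poisson to vMF | Coefficients of $k'-\lambda k$ |
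| Tails | Central window, coordinate SDE, martingale bound, moment recursion, log-concavity | One Gaussian bound on the vMF density |
| KL | Li–Yau inequality, exponentially weighted tails | A scalar inequality for $y\log y$ |
| Score | Hamilton's estimate, endpoint analysis | One integration by parts |

> **Takeaway.** Heat nearly solves the differential equation that defines vMF. Both approximation rates measure the residual in that equation.

## 4 Related Work

The resemblance between Brownian and vMF laws in low dimension is classical (Roberts and Ursell, 1960; Stephens, 1963), and Hartman and Watson (1974) represented vMF as a mixture of Brownian laws. The time $\log d/d$ is the total-variation cutoff time of spherical Brownian motion (Saloff-Coste, 1994; see also Méliot, 2012). Coulibaly-Pasquier (2026) computed the cutoff profile in separation. These cutoff results compare Heat with the uniform law.

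The closest work is Miele and Bogunovic (2026). Besides the statement, we take from them the coordinate $u$ and the factorization of the spectral coefficients. Our generating function is their Poisson kernel without its numerator, although we need no asymptotic expansion of it. Differentiating the heat series to raise the Gegenbauer index is standard (Nowak, Sjögren and Szarek, 2018), as are Cauchy's method of majorants and the computation of moments by a Stein identity (Stein, 1986). Lemma 3(b) is a weighted one-dimensional form of the square-root inequality of Lions and Villani (1995), and we include its proof.

## 5 Conclusion

Three observations suffice for the heat–vMF rates. (i) The residual of Heat in the vMF equation has explicit coefficients. (ii) Errors that grow exponentially in $|u|$ are harmless under a Gaussian weight, so no window is needed. (iii) Positivity and a second-derivative bound control the division by the kernel in the score.

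## A Limitations

As in the original result, $\xi$ is fixed and the implied constants depend on it. We make no claim about fixed $r$ as $d\to\infty$, or about learned denoisers.

## B First-order reduction for the heat–vMF comparison

Throughout, $d$ is sufficiently large in terms of $\xi$. In particular, $d\ge14$ and $4/d\le t_d\le1$. Write

$$
t=t_d,\qquad \bar t=\bar t_d,\qquad q=\frac m{\sqrt d},\qquad \lambda=\frac{\kappa_d^\star}{\sqrt d},\qquad U=\sqrt d\,C,\qquad J=[-\sqrt d,\sqrt d].
$$

Let $k(u)$ and $v(u)\propto e^{\lambda u}$ be the kernels of $H$ and $V$ at $c=u/\sqrt d$. From now on, primes denote derivatives in $u$. Moment matching means $\mathbb E_VU=m$.

We write $f=O_*(\delta)$ when

$$
|f(u)|\le A\,\delta\,e^{A|u|}\qquad\text{for every }u\in J,
$$

with $A$ depending only on $\xi$. Fixed polynomials are $O_*(1)$, and $O_*(\delta_1)\,O_*(\delta_2)=O_*(\delta_1\delta_2)$.

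### B.1 Moments of the matched vMF law

**Lemma 1 (vMF calibration).** *We have $1/v=O_*(1)$ and*

$$
\lambda=m+\frac{m^3}{d}+O(d^{-2}),\qquad \mathbb E_V(U-m)^2=1+O(d^{-1}),\qquad \mathbb E_V(U-m)^4=3+O(d^{-1}). \tag{4}
$$

*Moreover,*

$$
f=O_*(\delta)\ \Longrightarrow\ \mathbb E_V|f|\le\mathbb E_V\frac{|f|}{(1-U^2/d)^2}=O(\delta), \tag{5}
$$

$$
f'=O_*(\delta)\ \Longrightarrow\ f-\mathbb E_Vf=O_*(\delta). \tag{6}
$$

*Proof.* For $s\ge0$, let $\mathbb E_s$ denote expectation under the probability density

$$
\rho_s(u)=N_s^{-1}e^{su}(1-u^2/d)^{(d-3)/2}
$$

on $J$. Then $U$ has density $\rho_0$ under the uniform law and $\rho_\lambda$ under $V$, so $v=e^{\lambda u}N_0/N_\lambda$.

Symmetry gives $N_s\ge N_0$. Also $N_0\ge1$, because $(1-u^2/d)^{(d-3)/2}\ge1/2$ on $[-1,1]$ by Bernoulli's inequality. Since $(d-7)/2\ge d/4$,

$$
\rho_s(u)\le\frac{\rho_s(u)}{(1-u^2/d)^2}\le e^{su-u^2/4}. \tag{7}
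$$

For the same reason, $N_s\le\int_{\mathbb R} e^{su-u^2/4}\,du$. Thus $N_s$ and each moment of $\rho_s$ are bounded uniformly in $d$ and $s\in[0,m+1]$.

For a fixed polynomial $\phi$, the derivative of $(1-u^2/d)\rho_s\phi$ integrates to zero over $J$. This gives

$$
(1-1/d)\,\mathbb E_s[U\phi]=\mathbb E_s\big[(1-U^2/d)(\phi'+s\phi)\big]. \tag{8}
$$

Taking $\phi=1$ shows that $\mathbb E_sU=s+O(1/d)$ for $s\in[0,m+1]$. The mean $\mathbb E_sU$ vanishes at $s=0$ and is increasing, since its $s$-derivative is a variance. Hence $0<\lambda<m+1$ and $\lambda=m+O(1/d)$.

At $s=\lambda$, Equation 8 now reads $\mathbb E_V[(U-m)\phi]=\mathbb E_V\phi'+O(1/d)$. The choices $\phi=u-m$ and $\phi=(u-m)^3$ give the two moments. Equation 8 with $\phi=1$ then gives

$$
\lambda=\frac{m(1-1/d)}{1-(1+m^2)/d+O(d^{-2})}=m+\frac{m^3}{d}+O(d^{-2}).
$$

The bounds on $\lambda$, $N_0$ and $N_\lambda$ give $1/v=O_*(1)$, and Equation 7 gives Equation 5. For Equation 6, integrate to get $f-f(0)=O_*(\delta)$, and subtract the expectation using Equation 5. $\square$

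### B.2 Heat nearly solves the vMF equation

**Lemma 2 (Global residual estimate).** *The kernel $k$ is in $C^2(J)$, and $R=k'-\lambda k$ satisfies*

$$
R=-m^2\bar t\,(u-m)\,k+O_*(t^2),\qquad R=O_*(t),\qquad R'=O_*(t).
$$

*Proof.* Let $G_n(u)=q^nC_n^{d/2}(u/\sqrt d)$. By Equation 1, for $|z|\le2$,

$$
\sum_{n\ge0}z^nG_n(u)=\Big(1-\frac{2zmu-z^2m^2}{d}\Big)^{-d/2}. \tag{9}
$$

**A majorant.** Replacing $-z^2m^2$ by $+z^2m^2$ in Equation 9 defines polynomials $\bar G_n$. The function $(1-y/d)^{-d/2}$ has nonnegative Taylor coefficients in $y$, so the coefficients of $\bar G_n$ dominate the absolute values of those of $G_n$. Evaluate the new series at $z=2$ and at $|u|+1$. There $y=4m(|u|+1+m)$, which is at most $d/2$ for all $u\in J$ when $d$ is large. Therefore

$$
|G_n(u)|+|G_n'(u)|\le\bar G_n(|u|+1)\le2^{-n}(1-y/d)^{-d/2}\le2^{-n}e^{4m(|u|+1+m)}.
$$

Consequently, for any coefficients $\gamma_n$,

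$$
\gamma_n=O\big((n+1)^4\delta\big)\text{ uniformly in }n
\quad\Longrightarrow\quad
\sum_n\gamma_nG_n=O_*(\delta),\quad\sum_n\gamma_nG_n'=O_*(\delta). \tag{10}
$$

For each $d$, both series converge absolutely and uniformly on $J$. This justifies the termwise operations below and shows that $k\in C^2(J)$.

**The coefficients.** Factor $e^{-n(n+d-2)t/2}=q^n\beta_n$, where $\beta_n=e^{-n(n-1)t/2}$. Equations 2 and 3 give

$$
k=\sum_n(\beta_n-q^2\beta_{n+2})\,G_n,\qquad k'=m\sum_n\Big(1+\frac{2n}d\Big)\beta_{n+1}\,G_n. \tag{11}
$$

Uniformly in $n$, we have $\beta_n=1+O(n^2t)$ and $\beta_n=1-n(n-1)t/2+O(n^4t^2)$. Also $q^2=m^2/d$, so Equation 4 gives $\lambda(1-q^2)=m+O(d^{-2})$. Using $1/d\le t$, we find $R=\sum_nb_nG_n$ with

$$
\begin{aligned}
b_n&=m\Big(1+\frac{2n}d\Big)\beta_{n+1}-\lambda(1-q^2)\beta_n-\lambda q^2(\beta_n-\beta_{n+2})\\
&=m\Big(\beta_{n+1}-\beta_n+\frac{2n}d\Big)+O\big((n+1)^3t^2\big)\\
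&=-m\,n\,\bar t+O\big((n+1)^4t^2\big).
\end{aligned}
$$

By Equation 10, $R$ and $R'$ are $O_*(t)$, and $R=-m\bar t\sum_nnG_n+O_*(t^2)$.

**The sum.** Differentiating Equation 9 in $z$ at $z=1$ gives

$$
\Big(1-\frac{2mu-m^2}{d}\Big)\sum_nnG_n=m(u-m)\sum_nG_n.
$$

Equations 10 and 11 give $\sum_nnG_n=O_*(1)$ and $\sum_nG_n=k+O_*(t)$. Hence $\sum_nnG_n=m(u-m)k+O_*(t)$. Substituting this into the expression for $R$ completes the proof. $\square$

### B.3 From the residual to KL and score

Let $\rho=\rho_\lambda$ be the density of $U$ under $V$, and let $\|\cdot\|$ be the norm of $L^2(V)$.

**Lemma 3 (Two elementary inequalities).**

*(a) For $y>0$, $\ \big|y\log y-(y-1)-\tfrac12(y-1)^2\big|\le\tfrac12|y-1|^3$.*

*(b) For strictly positive $g\in C^2(J)$, $\ \big\|(g')^2/g\big\|\le\big\|3g''+g'\rho'/\rho\big\|$.*

*Proof.* (a) Taylor's formula gives $y\log y-(y-1)=(y-1)^2\int_0^1\frac{1-s}{1-s+sy}\,ds$. Subtracting $\frac12(y-1)^2$ leaves

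$$
-(y-1)^3\int_0^1\frac{s(1-s)}{1-s+sy}\,ds,
$$

and this integrand lies between $0$ and $s$.

(b) The function $(g')^3\rho/g$ vanishes at both ends of $J$. Integrating its derivative gives

$$
\mathbb E_V\frac{(g')^4}{g^2}=\mathbb E_V\Big[\frac{(g')^2}{g}\Big(3g''+g'\frac{\rho'}{\rho}\Big)\Big].
$$

The left side is finite because $J$ is compact, so Cauchy–Schwarz gives the claim. $\square$

**Proof of Proposition 1.** Let $g=k/v>0$ be the likelihood ratio $dH/dV$, so that $\mathbb E_Vg=1$. Put $x=u-m$ and $\alpha=m^2\bar t$. Since $v'=\lambda v$, Lemmas 1 and 2 give

$$
g'=R/v=O_*(t),\qquad g''=(R'-\lambda R)/v=O_*(t).
$$

By Equation 6, $g-1=O_*(t)$. Dividing the expansion in Lemma 2 by $v$ therefore gives

$$
g'=-\alpha xg+O_*(t^2)=-\alpha x+O_*(t^2). \tag{12}
$$

Applying Equation 6 to $g+\alpha x^2/2$ gives

$$
g-1=-\frac\alpha2\big(x^2-\mathbb E_Vx^2\big)+O_*(t^2). \tag{13}
$$

Below, every $O_*$ term is integrated using Equation 5.

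**KL.** Equation 4 gives $\operatorname{Var}_V(x^2)=2+O(1/d)$. By Lemma 3(a) and Equation 13,

$$
D_{\mathrm{KL}}(H\Vert V)=\mathbb E_V[g\log g]=\frac12\mathbb E_V(g-1)^2+O(t^3)=\frac{\alpha^2}{8}\operatorname{Var}_V(x^2)+O(t^3)=\frac{m^4}{4}\bar t^{\,2}+O(t^3).
$$

**Score.** Since $\rho'/\rho=\lambda-(1-3/d)\,u/(1-u^2/d)$, we have

$$
3g''+g'\rho'/\rho=\frac{O_*(t)}{1-u^2/d}.
$$

Lemma 3(b) and Equation 5 then give $\|(g')^2/g\|=O(t)$. The identity $1/g=1+(1-g)+(1-g)^2/g$ yields

$$
\mathbb E_V\frac{(g')^2}{g}=\mathbb E_V(g')^2+\mathbb E_V\big[(1-g)(g')^2\big]+\mathbb E_V\Big[(1-g)^2\,\frac{(g')^2}{g}\Big].
$$

The first term is $\alpha^2+O(t^3)$ by Equations 12 and 4. The second is $O(t^3)$. The third lies between $0$ and $\|(1-g)^2\|\,\|(g')^2/g\|=O(t^3)$.

Finally, $a^H_{d,r_d}(u/\sqrt d)=\sqrt d\,k'/k$ and $\kappa_d^\star=\sqrt d\,\lambda$, so the relative score error is $R/(\lambda k)=g'/(\lambda g)$. Hence

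$$
\mathbb E_H\Big[\big(a^H_{d,r_d}(C)/\kappa_d^\star-1\big)^2\Big]=\frac1{\lambda^2}\,\mathbb E_V\frac{(g')^2}{g}=m^2\bar t^{\,2}+O(t^3).
$$

Since $\bar t\ge t/2$, the square root is $m\bar t+O(t^2)$. $\square$
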